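\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\dom}{\mathcal{X}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\supp}{\operatorname{supp}}

\title{Relative Information Loss for Fractional Brownian Inputs -- A Transition at Hurst Index $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth scalar function without critical points destroys the fraction $1-1/N$ of the information in a continuous $N$-dimensional input. We ask whether this loss persists if the input keeps moving, as a fractional Brownian motion, and the output is recorded without noise over an interval. For inputs with a positive density on an open set and an integer part of finite entropy, the answer changes at Hurst index $1/4$. Above this value, the loss persists exactly if the level sets of the function are parallel. At and below it, they must in addition be pieces of hyperplanes, spheres, or spherical cylinders. We compute the loss for all piecewise analytic scalar functions of two variables. For the distance of an exterior point from an ellipsoid with distinct axes, the loss drops from $1-1/N$ to zero at the transition.
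\end{abstract}

\section{Introduction}
A memoryless system is specified by a function $g$, and it is convenient to describe its effect on information by a single number. Geiger and Kubin~\cite{GK} proposed the \emph{relative information loss} $l(X\to Y)$, the fraction of the digits of a continuous random variable (RV) $X$ that cannot be inferred from $Y=g(X)$. They expressed it through R\'enyi's information dimension and found that a function which is constant on sets of total probability $P_X(A)$, and piecewise bijective elsewhere, loses the fraction $P_X(A)$. Their dimension formula also gives the value $1-1/N$ for every smooth $g:\R^N\to\R$ without critical points, because the conditional laws of $X$ then have densities on hypersurfaces (see also~\cite{GKlong}).

A system in operation receives a signal, and later outputs may reveal what the present one conceals. For scalar stationary inputs in discrete time with joint densities, and for piecewise injective or constant $g$, this redundancy does not lower the relative loss~\cite[Prop.~7]{GKrate}. We consider vector inputs in continuous time and ask: \emph{which systems keep their static loss, and does the answer depend on the roughness of the signal?}

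We let the input move away from $X$ as a fractional Brownian motion (fBm) with Hurst index $\alpha$. Under the assumptions of Section~\ref{sec:def}, and for an input with positive density on an open set free of critical points, Theorem~\ref{thm:main} gives the answer. If $\alpha>1/4$, the loss stays at $1-1/N$ exactly for functions with parallel level sets, that is, for local reparametrizations of distance functions. If $\alpha\le1/4$, the output of a distance function also reveals the principal curvatures of its level set, and only hyperplanes, spheres, and cylinders keep the static loss.

The closest earlier work is in nonlinear filtering, where it is known that the quadratic variation of an observed diffusion is an additional exact measurement of the state~\cite{JL,CKX}. This is the mechanism behind the parallelism condition. Conversely, for $\alpha=1/2$, L\'evy's theorem shows that the output of a distance function is locally a Brownian motion with drift. That argument is unavailable for other $\alpha$; see~\cite{HuNualart} for the case $g(x)=|x|$. The dimension rates in~\cite{GeigerKoch} depend on the spectrum, but concern discrete time. The stochastic embedding theory in~\cite{Garcia} separates states by their output laws, whereas we have a single record. The number $1/4$ is familiar from weighted quadratic variations of fBm~\cite{Nourdin,NR}, whose technique we adapt, from L\'evy areas~\cite{CQ}, and from the equivalence of sums of independent fBms~\cite{vZ}. We are not aware of an earlier result that identifies it as the threshold at which the curvature of a sensor becomes observable.

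Most of the work lies in showing that for $\alpha>1/4$ no estimator can lower the loss of a distance function. We construct two inputs with different initial values, almost the same law, and, with high probability, identical outputs. The construction borrows the combination of rotations and shifts of the noise from Driver~\cite{Driver}, stochastic calculus in the scale parameter from~\cite{BG}, the comparison of martingale embeddings from~\cite{EMZ}, and coupling by feedback from~\cite{Hairer}.

Section~\ref{sec:def} sets up the problem, and Section~\ref{sec:upper} bounds the loss from above. Lower bounds and the main results follow in Section~\ref{sec:lower}. Section~\ref{sec:error} treats reconstruction, and Section~\ref{sec:examples} gives examples. The coupling is built in the Appendix.

\section{Relative Information Loss for a Moving Input}\label{sec:def}
Throughout, $X$ is an RV with a density and with values in an open set $\dom\subseteq\R^N$. We write $\hat X_n=\lfloor nX\rfloor/n$ and assume $H(\hat X_1)<\infty$, so that $H(\hat X_n)/\log n\to N$~\cite{Renyi}. The function $g:\R^N\to\R$ is Borel measurable, and it is smooth ($C^\infty$) on $\dom$. Logarithms are natural.

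Let $B$ be an fBm with Hurst index $\alpha\in(0,1)$, independent of $X$. Thus $B_0=0$, and the $N$ coordinates of $B$ are independent centered Gaussian processes with $\E(B^i_t-B^i_s)^2=|t-s|^{2\alpha}$. The input signal and the output record are
\begin{equation}
 X_t=X+B_t,\qquad \Y=(g(X_t))_{0\le t\le1}.
\end{equation}
The signal is allowed to leave $\dom$. The length of the interval plays no role in the proofs.

\begin{definition}[cf.~\cite{GK}]
The relative information loss is
\begin{equation}\label{eq:loss}
 l(X\to\Y)=\lim_{n\to\infty}\frac{H(\hat X_n|\Y)}{H(\hat X_n)}
\end{equation}
whenever the limit exists. The upper and lower limits are denoted by $\overline l$ and $\underline l$.
\end{definition}

We call $x\in\dom$ a \emph{parallel point} if $\nabla g(x)\ne0$ and $|\nabla g|$ is a function of $g$ near $x$. Near such a point, an increasing reparametrization $u$ of $g$ satisfies $|\nabla u|=1$. Then $u-u(x)$ is the signed distance to the level set through $x$, and the level sets are parallel hypersurfaces. The eigenvalues of the Hessian $\nabla^2u$ are $0$ and the principal curvatures $\kappa_1,\dots,\kappa_{N-1}$ of the level set. Put $c_k=\operatorname{tr}(\nabla^2u)^k=\sum_i\kappa_i^k$. Differentiating $|\nabla u|^2=1$ twice gives $(\nabla u\cdot\nabla)\nabla^2u=-(\nabla^2u)^2$, and hence
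\begin{equation}\label{eq:riccati}
 \nabla u\cdot\nabla c_k=-k\,c_{k+1},\qquad k\ge1.
\end{equation}
The numbers $c_2,c_3,\dots$ determine the unordered principal curvatures, since they are the Taylor coefficients of $\sum_i\kappa_i^2/(1-\kappa_iz)$.

\begin{definition}\label{def:rank}
For $x\in\dom$, let $\mathcal F_x$ be the smallest family of germs of smooth functions at $x$ that
\begin{enumerate}
 \item contains $g$,
 \item contains $c_2$ if $\alpha\le1/4$ and $x$ is a parallel point, and
 \item is closed under $(f_1,f_2)\mapsto\nabla f_1\cdot\nabla f_2$ and under taking smooth functions of finitely many members.
\end{enumerate}
The \emph{rank} $r(x)$ is the dimension of the span of $\{\nabla f(x):f\in\mathcal F_x\}$.
\end{definition}

The sets $\{r\ge j\}$ are open. Moreover, $r(x)=0$ exactly if $\nabla g(x)=0$, because both operations in 3) preserve the vanishing of gradients at $x$.

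We will estimate \eqref{eq:loss} by list decoding. A \emph{list} is a finite set $L_n(\Y)$ of possible values of $\hat X_n$ that depends measurably on $\Y$. An open set $O$ has \emph{list dimension at most $d$} if there are lists of size at most $Cn^d$ which contain $\hat X_n$ almost surely on $\{X\in O\}$. It has \emph{list dimension at least $d$} if
\begin{equation}\label{eq:list}
 \Pr\big(X\in O,\ \hat X_n\in L_n(\Y)\big)\to0
\end{equation}
for every $\epsilon>0$ and all lists of size at most $n^{d-\epsilon}$.

\begin{lem}\label{lem:lists}
Let $d:\dom\to\{0,\dots,N\}$ be measurable. If $P_X$-almost every $x$ has a neighborhood of list dimension at most $d(x)$, then $\overline l\le\E d(X)/N$. If the same holds with ``at least'', then $\underline l\ge\E d(X)/N$.
\end{lem}
\begin{IEEEproof}
Let $\imath_n\ge0$ be minus the logarithm of the conditional probability, given $\Y$, of the value taken by $\hat X_n$. Then $H(\hat X_n|\Y)=\E\imath_n$. Up to arbitrarily small probability, each set $\{d=j\}$ is covered by finitely many of the given neighborhoods.

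For a list of size $Cn^j$, the probability that it contains $\hat X_n$ while $\imath_n>(j+\epsilon)\log n$ is at most $Cn^{-\epsilon}$. In the first case we thus have $\Pr(\imath_n>(d(X)+\epsilon)\log n)\to0$. Given $\hat X_1$, the RV $\hat X_n$ takes at most $n^N$ values, so the chain rule and the same counting give $\E(\imath_n-N\log n)^+\le H(\hat X_1)+1$. This proves the first claim. In the second case, apply \eqref{eq:list} to the list of all values with conditional probability at least $n^{-j+\epsilon}$. We obtain $\Pr(\imath_n\le(d(X)-\epsilon)\log n)\to0$, and the second claim follows.
\end{IEEEproof}

\section{An Upper Bound from Quadratic Variations}\label{sec:upper}
We first show that the record determines the members of $\mathcal F_x$. For $f\in C_c^\infty(\R^N)$, $\tau\in(0,1/2)$ and a lag $\delta\in(0,\tau)$, put $M_t=(X_t+X_{t+\delta})/2$ and
\begin{equation}
 J_\delta=\int_0^\tau\Big(\delta^{-2\alpha}\big(f(X_{t+\delta})-f(X_t)\big)^2-|\nabla f(M_t)|^2\Big)dt.
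\end{equation}
The next lemma is a midpoint variant of the expansions in~\cite{Nourdin,NR}. Stating it in terms of weak convergence lets us include the critical index.

\begin{lem}\label{lem:var}
For every $\alpha$, $J_\delta\to0$ in $L^2$ as $\delta\to0$. If $\alpha\le1/4$, then
\begin{equation}\label{eq:weak}
 \delta^{-2\alpha}J_\delta\ \to\ \frac14\int_0^\tau(\nabla f\cdot\nabla\Delta f)(X_t)\,dt
\end{equation}
in the weak topology of the Hilbert space $L^2$.
\end{lem}
\begin{IEEEproof}
The vector $Z_t=\delta^{-\alpha}(X_{t+\delta}-X_t)$ is standard normal. Taylor expansion at $M_t$ gives
\begin{equation}
 J_\delta=J^{(0)}_\delta+\tfrac1{12}\delta^{2\alpha}J^{(1)}_\delta+O_{L^2}(\delta^{4\alpha}),
\end{equation}
where
\begin{align}
 J^{(0)}_\delta&=\sum_{i,j}\int_0^\tau(\partial_if\,\partial_jf)(M_t)\,(Z^i_tZ^j_t-1_{i=j})\,dt,\\
 J^{(1)}_\delta&=\int_0^\tau(\nabla f(M_t)\cdot Z_t)\,\nabla^3f(M_t)[Z_t,Z_t,Z_t]\,dt.
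\end{align}
For distinct $s,t>0$, the law of $(Z_s,Z_t,M_s,M_t)$ converges to that of $(Z',Z'',X_s,X_t)$, where $Z',Z''$ are standard normal and independent of each other and of the signal. Subtract from each integrand its Gaussian average over $Z_t$ with $M_t$ held fixed. By uniform integrability and dominated convergence, the second moment of the resulting integral tends to zero. Hence, in $L^2$,
\begin{equation}
 J_\delta^{(0)}\to0,\qquad J_\delta^{(1)}\to3\int_0^\tau(\nabla f\cdot\nabla\Delta f)(X_t)\,dt.
\end{equation}

It remains to show that $\delta^{-2\alpha}J^{(0)}_\delta\to0$ weakly if $\alpha\le1/4$. We condition on $X$; all bounds are uniform in its value. Let
\begin{equation}
 \omega_1(t)=C(1+|t|/\delta)^{2\alpha-2},\qquad \omega_2(t)=C\delta^\alpha(1+|t|/\delta)^{2\alpha-1}.
\end{equation}
In each coordinate, the covariance of $Z_t$ with $Z_s$ is bounded in absolute value by $\omega_1(t-s)$. Its covariance with $B_s$ or $M_s$ is bounded by $\omega_2(t)+\omega_2(t-s)$. Its covariance with its own midpoint $M_t$ equals $\frac12\delta^{-\alpha}((t+\delta)^{2\alpha}-t^{2\alpha})$ and is bounded by $\omega_2(t)$ alone. Furthermore,
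\begin{equation}
 \int_{-1}^1(\omega_1^2+\omega_2^4)=O(\delta),\qquad \int_{-1}^1\omega_2^2=O\big(\delta^{1+2\alpha}\log(1/\delta)\big).
\end{equation}
Write $\E(J_\delta^{(0)})^2$ as a double integral over $(s,t)$. Gaussian integration by parts pairs each of the four factors $Z$ with a factor at the other time or with one of $M_s,M_t$. Pairings of two factors at the same time are cancelled by $1_{i=j}$. Therefore
\begin{equation}
 \E(J_\delta^{(0)})^2\le C\iint\big(\omega_1(t-s)^2+\omega_2(t-s)^4+\omega_2(s)^4+\omega_2(t)^4\big)\,ds\,dt=O(\delta).
\end{equation}
Since $4\alpha\le1$, the family $\delta^{-2\alpha}J_\delta^{(0)}$ is bounded in $L^2$. If $\Phi$ is a smooth compactly supported function of $X,B_{s_1},\dots,B_{s_k}$, two integrations by parts give $|\E\,\Phi J^{(0)}_\delta|\le C_\Phi\int_{-1}^1\omega_2^2=o(\delta^{2\alpha})$. Such $\Phi$ are dense among the square-integrable functions of the signal, and the claim follows.
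\end{IEEEproof}

Let $(\tilde X_t)$ be a conditionally independent copy of $(X_t)$ given $\Y$. We call a smooth function $f$ on an open set $O\subseteq\dom$ \emph{observable} if, almost surely on $\{X_0,\tilde X_0\in O\}$, we have $f(X_t)=f(\tilde X_t)$ for all sufficiently small $t\ge0$. In that case the conditional law of $X$, restricted to $O$, is carried by one level set of $f$. Hence $f(X)$ coincides with a function of $\Y$ almost surely on $\{X\in O\}$.

\begin{lem}\label{lem:obs}
The function $g$ is observable, and the observable functions on $O$ are closed under the operations in Definition~\ref{def:rank}. If $\alpha\le1/4$ and $u$ is observable with $|\nabla u|=1$ on $O$, then $c_k=\operatorname{tr}(\nabla^2u)^k$ is observable for all $k\ge2$.
\end{lem}
\begin{IEEEproof}
Almost surely $g(X_t)=g(\tilde X_t)$ for all rational $t$, so $g$ is observable by continuity. Smooth functions of observable functions are clearly observable.

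Let $f$ be observable. Fix $\tau$ and closed balls $S,\tilde S\subset O$. Consider the event that, during $[0,2\tau]$, the two paths stay in $S$ and $\tilde S$, respectively, and $f(X_t)=f(\tilde X_t)$. Apply Lemma~\ref{lem:var} to both paths, with a test function that equals $f$ near $S\cup\tilde S$. On our event the squared increments agree, so the integrals of $|\nabla f|^2$ over $[0,\tau]$ along the two paths agree almost surely. Letting $\tau$ and the balls range over rational choices and differentiating in $\tau$, we see that $|\nabla f|^2$ is observable. Polarization gives the inner products.

If $f=u$ and $|\nabla u|=1$, then $J_\delta$ itself takes the same value for both paths on our event. Multiplication by an indicator is weakly continuous, so the limits \eqref{eq:weak} also agree on it. By \eqref{eq:riccati}, $\nabla u\cdot\nabla\Delta u=-c_2$. Thus $c_2$ is observable, and \eqref{eq:riccati} yields the remaining $c_k$.
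\end{IEEEproof}

\begin{thm}\label{thm:upper}
For every $\alpha\in(0,1)$, $\ \overline l(X\to\Y)\le1-\E r(X)/N$.
\end{thm}
\begin{IEEEproof}
Choose $r(x)$ members of $\mathcal F_x$ with independent gradients. On a small ball around $x$ they are part of a coordinate system, and they are observable by Lemma~\ref{lem:obs}. Each of their joint level sets in this ball meets at most $Cn^{N-r(x)}$ quantizer cells. Lemma~\ref{lem:lists} applies with $d=N-r$.
\end{IEEEproof}

\section{Relative Information Loss for Functions with Parallel Level Sets}\label{sec:lower}
For the lower bounds we replace the input by a stationary process that is built up scale by scale. For $\sigma\in\R$ put
\begin{equation}
 \lambda=e^\sigma,\qquad D=\lambda^{-1}\partial_t,\qquad Kf(t)=\lambda\int_t^\infty e^{-\lambda(s-t)}f(s)\,ds,\qquad a=c\,\lambda^{-\alpha-1/2}.
\end{equation}
Thus $K=(1-D)^{-1}$. We suppress the dependence of these objects on $\sigma$. Fix an integer $p\ge4$; for $\alpha>1/4$ it is specified in the Appendix. By scaling, the integral of $a^2(1+\omega^2/\lambda^2)^{-p}$ over $\sigma\in\R$ is a multiple of $|\omega|^{-1-2\alpha}$. We choose $c$ so that it is the spectral density of $B$. With a cylindrical Brownian motion $(W_\sigma)_{\sigma\ge0}$ on $L^2(\R;\R^N)$, define
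\begin{equation}\label{eq:G}
 G^\sigma=\int_0^\sigma aK^p\,dW,\qquad G=G^\infty.
\end{equation}
The process $G=(G_t)$ is continuous, stationary and Gaussian. Its coordinates are independent, with spectral density
\begin{equation}\label{eq:spec}
 S_G(\omega)=\int_0^\infty a^2\Big(1+\frac{\omega^2}{\lambda^2}\Big)^{-p}d\sigma\asymp(1+|\omega|)^{-1-2\alpha},\qquad |S_G'(\omega)|\le\frac{C\,S_G(\omega)}{1+|\omega|}.
\end{equation}

\begin{lem}\label{lem:ac}
On $[0,1]$, the law of $(X_t)$ is absolutely continuous with respect to that of $G$.
\end{lem}
\begin{IEEEproof}
We may write $B=B^-+G-G_0$, where the independent process $B^-$ collects the scales $\sigma<0$. Its spectral density decays like $\omega^{-2p}$, so its paths are $C^2$. By \eqref{eq:spec}, the Cameron--Martin space of $G$ on $[0,1]$ contains $C^2[0,1]$. If $\mathcal N$ is a null set for $G$ and $f_X$ is the density of $X$, the Cameron--Martin theorem~\cite{Bogachev} therefore gives
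\[
 \Pr(X+B\in\mathcal N)=\int\E\big[f_X(z+G_0)\,1_{\mathcal N}(z+B^-+G)\big]dz=0.
\]
\end{IEEEproof}

Let $O\subseteq\dom$ be an open set on which $g$ is either constant or the first coordinate of a chart $(g,v)$. In the first case put $d=N$ and $v(x)=x$. In the second put $d=N-1$.

\begin{definition}\label{def:blind}
The system is \emph{blind} on $O$ if the following holds for every $\epsilon>0$ and every smooth vector field $V$ with compact support in $O$ and $V\cdot\nabla g=0$. For all sufficiently small $\rho>0$ there is a process $\tilde G$, defined jointly with $G$, whose law on $[0,1]$ is within $\epsilon$ of that of $G$ in total variation, and which satisfies, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:blind}
 g(\tilde G_t)=g(G_t)\ \text{ for all }t\in[0,1],\qquad |\tilde G_0-G_0-\rho V(G_0)|\le\epsilon\rho.
\end{equation}
\end{definition}

\begin{lem}\label{lem:blind}
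If the system is blind on $O$, then every open ball $S$ with closure in $O$ has list dimension at least $d$.
\end{lem}
\begin{IEEEproof}
We first take $G$ as the input, conditioned on $G_0\in S$. Let $\Y_G$ be its record and $Z=v(G_0)$. Let $U$ and $\mathsf e$ be uniform on $[0,1]^d$ and $\{0,1\}^d$, independent of each other and of everything else.

For a fixed $e\in\{0,1\}^d$, apply Definition~\ref{def:blind} to a field that equals $\sum_ie_i\,\partial/\partial v_i$ near the closure of $S$. With high probability $\tilde G_0$ lies in $S$ exactly if $G_0$ does, the records agree, and $v(\tilde G_0)$ is within $C\epsilon\rho$ of $Z+\rho e$. Adding $\rho U$ turns the last discrepancy into an error of order $\epsilon$ in total variation. As $\epsilon$ is arbitrary, the total variation distance between $(Z+\rho U+\rho e,\Y_G)$ and $(Z+\rho U,\Y_G)$ tends to zero with $\rho$. Since $\mathsf e$ has a finite alphabet and $U+\mathsf e$ has the law of $2U$, the differential entropies satisfy
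\begin{equation}
 h(Z+2\rho U|\Y_G)-h(Z+\rho U|\Y_G)=I\big(\mathsf e;\,Z+\rho(U+\mathsf e),\Y_G\big)\to0.
\end{equation}
They are finite because $Z$ is bounded. Telescoping gives $h(Z+2^{-k}U|\Y_G)=o(k)$.

Now let lists of size $n^{d-\epsilon}$ contain the quantized $G_0$ with probability $\pi_n$, and take $2^k\le n<2^{k+1}$. The RV $Z+2^{-k}U$ lies in a fixed bounded set. When the list is correct, it lies in a set of volume at most $Cn^{-\epsilon}$ that is determined by $\Y_G$. Hence
\begin{equation}
 h(Z+2^{-k}U|\Y_G)\le C-\pi_n\epsilon\log n,
\end{equation}
which forces $\pi_n\to0$. By Lemma~\ref{lem:ac}, events whose probabilities vanish for $G$ also have vanishing probabilities for $(X_t)$. This gives \eqref{eq:list}.
\end{IEEEproof}

Blindness can arise in two ways. The first is a local symmetry, which works for every $\alpha$.

\begin{prop}\label{prop:sym}
Suppose that there is a linear space of infinitesimal Euclidean motions whose values at each $x\in O$ form the space $\nabla g(x)^\perp$. Then the system is blind on $O$ for every $\alpha\in(0,1)$.
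\end{prop}
\begin{IEEEproof}
Let $\mathsf k$ be one of these fields, and let $\chi\in C_c^\infty(-T,T)$ with $\chi(0)=1$. Moving $G_t$ along $\mathsf k$ for the time $\rho\chi(t)$ gives $R(t)G_t+b(t)$. Here $R(t)$ is orthogonal, and $R-I$ and $b$ are supported in $(-T,T)$ with all derivatives of order $\rho$.

Let $\Sigma$ be the Fourier multiplier with symbol $\sqrt{S_G}$. Up to a constant, the operator $\Sigma^{-1}R\Sigma-R$ has the Fourier kernel
\begin{equation}
 \widehat{(R-I)}(\omega-\omega')\Big(\sqrt{S_G(\omega')/S_G(\omega)}-1\Big).
\end{equation}
By \eqref{eq:spec}, the second factor is bounded by $C(1+|\omega-\omega'|)^4/(1+|\omega|)$. The operator therefore has Hilbert--Schmidt norm $O(\rho)$. Since $\Sigma^{-1}G$ is white noise, the covariance of $\Sigma^{-1}RG$ is within $O(\rho)$ of the identity in that norm. The shift $b$ has Cameron--Martin norm $O(\rho)$. The Gaussian formula for relative entropy and Pinsker's inequality now show that the law of $RG+b$ tends to that of $G$ in total variation.

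Cover $\supp V$ by finitely many disjoint cubes with closures in $O$, so small that on each of them $V$ is within $\epsilon/2$ of one field $\mathsf k$. Apply the corresponding transformation if $G_0$ lies in a cube, and put $\tilde G=G$ otherwise. The cubes move by $O(\rho)$ and their boundaries are null sets, so the law of $\tilde G$ still tends to that of $G$. If $T$ is small, a path that starts in a cube leaves a fixed compact neighborhood of the cubes in $O$ before time $T$ with probability less than $\epsilon$. Outside this event, \eqref{eq:blind} holds for small $\rho$.
\end{IEEEproof}

The second way requires no symmetry, but the signal must not be too rough.

\begin{prop}\label{prop:couple}
Let $\alpha>1/4$, and suppose that on $O$ an increasing reparametrization $u$ of $g$ satisfies $|\nabla u|=1$. Then the system is blind on $O$.
\end{prop}
\begin{IEEEproof}
See the Appendix.
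\end{IEEEproof}

Together, these propositions give cases of equality in Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:exact}
Suppose that $P_X$-almost every point has a neighborhood on which $r$ is constant and equal to $0$, $1$, or $N$. Then the limit \eqref{eq:loss} exists, and
\begin{equation}
 l(X\to\Y)=1-\frac{\E r(X)}{N}.
\end{equation}
\end{thm}
\begin{IEEEproof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:lists}, it suffices to find a neighborhood of list dimension at least $N-r(x)$ for each such point $x$. For $r=N$ there is nothing to show. In the other cases we verify the hypothesis of Lemma~\ref{lem:blind}.

If $r=0$ near $x$, then $g$ is locally constant, and Proposition~\ref{prop:sym} applies with the translations. If $r=1$ near $x$, then $\nabla g\ne0$ and $\nabla|\nabla g|^2$ is a multiple of $\nabla g$. Hence $x$ is a parallel point, and for $\alpha>1/4$ Proposition~\ref{prop:couple} applies.

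For $\alpha\le1/4$, \eqref{eq:riccati} shows that all $c_k$ with $k\ge2$ belong to the families in Definition~\ref{def:rank}. Since $r=1$, they are locally constant on level sets, and so are the principal curvatures. By the theorem of Levi-Civita and Segre, a connected hypersurface of $\R^N$ with constant principal curvatures is an open piece of a hyperplane, a round sphere, or a spherical cylinder $S^j\times\R^{N-1-j}$~\cite[Ch.~3]{CR}. The Euclidean motions preserving this model hypersurface act transitively on it and on each nearby parallel hypersurface. Thus Proposition~\ref{prop:sym} applies.
\end{IEEEproof}

We can now answer the question of the Introduction.

\begin{thm}\label{thm:main}
Let $N\ge2$, let the density of $X$ be positive on $\dom$, and let $\nabla g\ne0$ on $\dom$.
\begin{enumerate}
 \item For $\alpha>1/4$, we have $l(X\to\Y)=1-1/N$ if and only if every point of $\dom$ is a parallel point.
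 \item For $\alpha\le1/4$, we have $l(X\to\Y)=1-1/N$ if and only if every point of $\dom$ is a parallel point and every level set in $\dom$ is locally a piece of a hyperplane, a sphere, or a spherical cylinder.
\end{enumerate}
In all other cases $\overline l(X\to\Y)<1-1/N$.
\end{thm}
\begin{IEEEproof}
Under the stated conditions, the smooth functions of $u$ form a family with the three properties in Definition~\ref{def:rank}. Hence $r=1$ on $\dom$, and Theorem~\ref{thm:exact} applies. Conversely, we saw in the previous proof that $r=1$ on $\dom$ implies these conditions. If they fail, then $r\ge1$ everywhere and $r\ge2$ on a nonempty open set. Theorem~\ref{thm:upper} gives the strict inequality.
\end{IEEEproof}

In the plane there are no intermediate ranks, and we obtain a complete formula.

\begin{cor}\label{cor:plane}
Let $N=2$, and let $g$ be real analytic on $\dom$, which need not be connected. Let $\dom_0$ be the set where $g$ is locally constant. Let $\dom_1$ be the set of parallel points near which the level curves are segments or circular arcs, and let $\dom_2$ consist of the other parallel points. Then
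\begin{equation}
 l(X\to\Y)=P_X(\dom_0)+\tfrac12P_X(\dom_1)+
 \begin{cases}\frac12P_X(\dom_2),&\alpha>1/4,\\ 0,&\alpha\le1/4.\end{cases}
\end{equation}
\end{cor}
\begin{IEEEproof}
Outside $\dom_0$ the critical points form a null set. On a component of $\{\nabla g\ne0\}$, the analytic function $\det(\nabla g,\nabla|\nabla g|^2)$ is either nonzero almost everywhere, so that $r=2$ almost everywhere, or identically zero. In the latter case the component consists of parallel points, and $r=1$ for $\alpha>1/4$. For $\alpha\le1/4$ we apply the same alternative to $\det(\nabla g,\nabla c_2)$. If it vanishes identically, the component lies in $\dom_1$ and $r=1$. Otherwise it lies in $\dom_2$ and $r=2$ almost everywhere. Theorem~\ref{thm:exact} gives the formula.
\end{IEEEproof}

\section{The Hurst Index and Reconstruction Error}\label{sec:error}
Let $P_e=\inf_f\Pr(X\ne f(\Y))$, where $f$ ranges over measurable estimators. In the static setting, $P_e$ is at least the relative loss for compactly supported continuous inputs~\cite[Thm.~3]{GK}. For distance functions of a moving input, $P_e$ can jump from one to zero.

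\begin{thm}\label{thm:error}
Let $N\ge2$ and $|\nabla g|=1$ on $\dom$. If $\alpha>1/4$, then $P_e=1$. If $\alpha\le1/4$, then the unordered principal curvatures of the level set at $X$ are almost surely a function of $\Y$. In particular, $P_e=0$ in this range whenever $g$ and these curvatures separate the points of $\dom$.
\end{thm}
\begin{IEEEproof}
An estimator yields lists of size one. For $\alpha>1/4$, Proposition~\ref{prop:couple} and Lemma~\ref{lem:blind} show that it is correct with probability zero on each of countably many balls that cover $\dom$. For $\alpha\le1/4$, apply Lemma~\ref{lem:obs} with $O=\dom$ and $u=g$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
\subsection{Quantizers and Center Clippers}
A quantizer whose cell boundaries have measure zero has $r=0$ on an open set of full measure. For the scalar center clipper with threshold $c$, we have $r=0$ on $(-c,c)$ and $r=1=N$ outside $[-c,c]$. The values $1$ and $P_X([-c,c])$ found in~\cite{GK} thus remain valid for every $\alpha$.

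\subsection{Adder, Envelope Detector, and Multiplier}
The functions $x_1+x_2$, $\sqrt{x_1^2+x_2^2}$ and $x_1x_2$ all have static loss $1/2$. By Corollary~\ref{cor:plane}, the first two keep it for every $\alpha$. For the multiplier, $|\nabla g|^2=x_1^2+x_2^2$ is nowhere locally a function of $g$, and $l(X\to\Y)=0$ for every $\alpha$.

\subsection{Ellipsoidal Dead Zone}
Let $N\ge2$, and let $g(x)$ be the distance from $x$ to $\mathcal E=\{z:z^T\Lambda z\le1\}$, where $\Lambda$ is diagonal with distinct positive entries $\Lambda_j$. Like the center clipper, this system suppresses small inputs. We claim that
\begin{equation}\label{eq:ellipsoid}
 l(X\to\Y)=\begin{cases}P_X(\mathcal E)+\big(1-\frac1N\big)\big(1-P_X(\mathcal E)\big),&\alpha>1/4,\\ P_X(\mathcal E),&\alpha\le1/4.\end{cases}
\end{equation}
The first line follows from Theorem~\ref{thm:exact}, since $r=0$ inside $\mathcal E$ and $r=1$ outside.

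For the second line, write an exterior point as $x=z+g(x)\nu$, with $z\in\partial\mathcal E$, $w=1/|\Lambda z|$ and $\nu=w\Lambda z$. The principal curvatures of $\partial\mathcal E$ at $z$ are
\begin{equation}
 \frac{\kappa_i}{1-g(x)\kappa_i}=w\mu_i,
\end{equation}
where the $\mu_i$ are the eigenvalues of the compression of $\Lambda$ to $\nu^\perp$. These satisfy
\begin{equation}\label{eq:char}
 \prod_i(\mu_i-s)=\sum_j\nu_j^2\prod_{k\ne j}(\Lambda_k-s).
\end{equation}
Setting $s=0$ gives $\prod_i(w\mu_i)=w^{N+1}\det\Lambda$. Hence $g(x)$ and the $\kappa_i$ determine $w$ and the $\mu_i$. Setting $s=\Lambda_j$ then gives $\nu_j^2$, and thus
\[
 |x_j|=|\nu_j|\big(g(x)+1/(w\Lambda_j)\big).
\]
Off the coordinate hyperplanes, \eqref{eq:char} shows that the $\mu_i$ strictly interlace the $\Lambda_j$. The $\kappa_i$ are then distinct and positive, so by the Vandermonde determinant they are locally smooth functions of $c_2,\dots,c_N$. Consequently $x$ is locally a smooth function of $g,c_2,\dots,c_N$, and $r=N$. This proves \eqref{eq:ellipsoid}.

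If $X$ lies outside $\mathcal E$ and has positive coordinates, Theorem~\ref{thm:error} gives $P_e=1$ for $\alpha>1/4$ and $P_e=0$ for $\alpha\le1/4$.

\section{Conclusion}
The relative information loss of a memoryless system can depend on the spectrum of the signal that drives it. For fractional Brownian inputs with a positive initial density on an open set, we determined the smooth scalar systems without critical points that keep their static loss. This class changes exactly once, at the spectral decay $|\omega|^{-3/2}$.

For ranks strictly between $1$ and $N$, which can occur only if $N\ge3$, we have proved just the upper bound of Theorem~\ref{thm:upper}. The exact loss in those cases remains open, as does the extension to systems with several outputs.

\appendix[Proof of Proposition~\ref{prop:couple}]
We displace the coarse part of $G$ along the level sets and then add the finer scales to both copies. The noise of the second copy is rotated so that the two outputs receive almost the same increment. Because $|\nabla u|=1$, the relative mismatch at frequency $\lambda$ is only about $\lambda^{-2\alpha}$. A feedback drift removes it at a cost of about $\lambda^{1-4\alpha}$ per scale, which is summable.

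\subsection{Norms and a Maximal Estimate}
Fix $1/4<\beta<\beta_1<\min(\alpha,1/2)$. Put $\gamma=(\beta_1-\beta)/2$, take $p\ge4+1/\gamma$, and let $q=p-2$. At scale $\sigma$ we write
\[
 [f]_k=\max_{1\le j\le k}\|D^jf\|_\infty .
\]
Norms without a subscript are $L^2$ norms or the corresponding operator norms. The construction starts at a large integer scale $\sigma_0$. We put $\lambda_0=e^{\sigma_0}$ and assume $\rho\le\lambda_0^{-2}$. Constants $C$ never depend on $\sigma$, $\sigma_0$ or $\rho$.

Since $DK=K-1$, for $j\le p-1$ the operator $D^jK^p$ has a kernel of the form
\begin{equation}\label{eq:kernel}
 \lambda\,\pi_j(\lambda(s-t))\,e^{-\lambda(s-t)}1_{s>t}
\end{equation}
with a fixed polynomial $\pi_j$. Its $L^2$ norm in $s$ is at most $C\lambda^{1/2}$.

\begin{lem}\label{lem:max}
Let $Z^\sigma=\int_{\sigma_0}^\sigma aK^p(\Xi\,dW+\theta\,d\sigma)$, with predictable operators $\Xi$ and functions $\theta$ such that $\|\Xi\|\le C$ and $\int\|\theta\|^2d\sigma\le1$. Then $Z^\sigma$ converges uniformly on $[0,1]$ almost surely, and
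\begin{equation}
 \E\sup_{\sigma\ge\sigma_0}\big(\|Z^\sigma\|_\infty+\lambda^{\beta_1}[Z^\sigma]_q\big)\to0\qquad(\sigma_0\to\infty)
\end{equation}
uniformly in $\Xi$ and $\theta$. Moreover, $\lambda^{\beta_1}[G^\sigma]_q\to0$ almost surely as $\sigma\to\infty$.
\end{lem}
\begin{IEEEproof}
Choose $m\ge2$ with $\alpha-1/m>\beta_1$. For an integer $k\ge\sigma_0$ and $j\le p-1$, the kernel bound and the Burkholder--Davis--Gundy inequality give, for each $t$,
\[
 \E\sup_{k\le\sigma\le k+1}|\partial_t^j(Z^\sigma-Z^k)(t)|^m\le Ce^{km(j-\alpha)}.
\]
The elementary inequality $\|f\|_\infty^m\le C\int_0^1(e^k|f|^m+e^{k(1-m)}|f'|^m)dt$ yields, for $j\le q$,
\[
 \E\sup_{k\le\sigma\le k+1}\|\partial_t^j(Z^\sigma-Z^k)\|_\infty\le Ce^{k(j-\alpha+1/m)}.
\]
For $j\ge1$ and $\sigma\ge k$ we have $\lambda^{\beta_1-j}\le e^{k(\beta_1-j)}$. The $k$th block thus contributes at most $Ce^{k(\beta_1-\alpha+1/m)}$, which is summable. For $G$ the same bounds apply from $k=0$ on. The contribution of each fixed block to $\lambda^{\beta_1}[G^\sigma]_q$ tends to zero, so the last claim follows by dominated convergence.
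\end{IEEEproof}

\subsection{The Initial Displacement}
Let $V$ and $\epsilon<1$ be given. It suffices to meet Definition~\ref{def:blind} with $3\epsilon$ in place of $\epsilon$. Let $O_j$ be the $j\delta$-neighborhood of $\supp V$, where $\delta>0$ is so small that the closure of $O_4$ lies in $O$. Without changing $u$ on $O_4$, we may assume $u\in C_c^\infty(\R^N)$. Choose $T\le1/2$ such that $G$ oscillates by less than $\delta/2$ on $[0,2T]$ with probability at least $1-\epsilon$.

Put $u_\sigma(x)=\E\,u(x+G_0-G_0^\sigma)$. The Gaussian variable here has variance of order $\lambda^{-2\alpha}$, so
\begin{equation}\label{eq:heat}
 \|u_\sigma-u\|_{C^k}\le C_k\lambda^{-2\alpha}\qquad\text{for every }k.
\end{equation}
Let $V_0$ be the pointwise projection of $V$ onto $(\nabla u_{\sigma_0})^\perp$. It tends to $V$ in every $C^k$ as $\sigma_0\to\infty$. Fix a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[T/2,1]$. For a small constant $c_*\in(0,1)$, consider the event
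\[
 \mathcal A=\big\{G^{\sigma_0}_t\in O_1\text{ for }0\le t\le2T,\ \ [G^{\sigma_0}]_q\le c_*\lambda_0^{-\beta_1}\big\}.
\]
By Lemma~\ref{lem:max}, as $\sigma_0\to\infty$,
\begin{equation}\label{eq:A}
 \Pr(G_0\in\supp V,\ \mathcal A^c)\le\epsilon+o(1).
\end{equation}
On $\mathcal A^c$ we put $\zeta=0$ and $\tilde G=G$. On $\mathcal A$ we choose $\zeta$, measurably in $G^{\sigma_0}$, from a countable family of smooth functions vanishing on $[T,1]$, so that
\begin{equation}\label{eq:zeta}
 \|\zeta-\chi V_0(G^{\sigma_0})\|_{C^q}\le\lambda_0^{-2}.
\end{equation}
If $c_*$ is small and $\sigma_0$ is large, the chain rule gives $[\zeta]_q\le\frac12\lambda^{-\beta_1}$ at scale $\sigma_0$, and hence at all finer scales.

On $\mathcal A$ we define $\tilde G^\sigma=G^\sigma+\rho\xi^\sigma$ for $\sigma\ge\sigma_0$ by
\begin{equation}\label{eq:sde}
 \xi^{\sigma_0}=\zeta,\qquad d\tilde G^\sigma=aK^p(Q\,dW+\rho\theta\,d\sigma).
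\end{equation}
The drift $\theta\in L^2(0,T;\R^N)$ and the orthogonal operator $Q$ are specified below. The operator $Q$ will be the identity on the orthogonal complement of $L^2(0,T;\R^N)$. Since $Kf(t)$ depends only on values of $f$ to the right of $t$, the difference $\xi^\sigma$ vanishes on $[T,1]$.

Let $\sigma_*$ be the first scale at which one of the following conditions fails:
\begin{align}
 \|G^\sigma-G^{\sigma_0}\|_\infty<\delta,\qquad&[G^\sigma]_q<\lambda^{-\beta_1},\label{eq:s1}\\
 \|\xi^\sigma-\zeta\|_\infty<\epsilon,\qquad&[\xi^\sigma]_q<\lambda^{-\beta_1},\label{eq:s2}\\
 \textstyle\int_{\sigma_0}^\sigma\|\theta\|^2<1.\qquad&\label{eq:s3}
\end{align}
After $\sigma_*$ we put $Q=I$ and $\theta=0$. All estimates in the next three subsections are made on $\mathcal A$, for $\sigma_0\le\sigma<\sigma_*$, and on the time interval $[0,T]$. Elements of $L^2(0,T)$ are extended by zero.

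\subsection{The Rotation}
Take $\varphi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,q$. Put $\bar f(t)=\int\varphi(s)f(t+s\lambda^{-1-\gamma})ds$. Differentiating $\varphi$ at most twice, and using Taylor's formula with $\gamma(q-2)\ge1$, we get
\begin{equation}\label{eq:moll}
 [\bar f]_p\le C\lambda^{2\gamma}[f]_q,\qquad \max_{0\le j\le2}\|D^j(\bar f-f)\|_\infty\le C\lambda^{-1}[f]_q,
\end{equation}
where the norms on the right are taken on $[0,1]$.

Let $x$ be any path on the segment from $G^\sigma$ to $\tilde G^\sigma$, and let a dot denote differentiation with respect to $x$ in the direction $\xi^\sigma$. For large $\sigma_0$ the path $\bar x$ stays in $O_4$. Hence $\nu=\nabla u(\bar x)$ has unit length, and $\dot\nu=\nabla^2u(\bar x)\bar\xi^\sigma$. From \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:moll},
\begin{equation}\label{eq:nu}
 \|\dot\nu\|_\infty\le C,\qquad[\nu]_p+[\dot\nu]_p\le C\lambda^{-\beta}.
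\end{equation}
Define $A:L^2(0,T;\R^N)\to L^2(0,T)$ by
\begin{equation}
 A=(1-D)^p\nu^TK^p=\nu^T+F,\qquad F=\sum_{j=1}^p\binom pj\big((-D)^j\nu\big)^TK^j.
\end{equation}
Functions in the range of $\nu^TK^p$ vanish at $T$ together with their first $p-1$ derivatives. Therefore
\begin{equation}\label{eq:intertwine}
 K^pA=\nu^TK^p.
\end{equation}

We have $AA^*-I=F\nu+(F\nu)^*+FF^*$, where $\nu$ acts by multiplication. The kernel of $F\nu$ is a linear combination of the kernels of $K^j$, multiplied by $D^j\nu(t)\cdot\nu(s)$. Differentiating $|\nu|^2=1$ gives the identity on which the proof rests:
\begin{equation}\label{eq:cancel}
 D^j\nu(t)\cdot\nu(s)=-\frac12\sum_{0<i<j}\binom ji D^i\nu(t)\cdot D^{j-i}\nu(t)+\lambda\int_t^sD^j\nu(t)\cdot D\nu(t')\,dt'.
\end{equation}
The kernel of $K^j$ remains integrable, uniformly in $\lambda$, after multiplication by $1+\lambda|s-t|$. Thus $AA^*-I$ is a quadratic expression in $(D\nu,\dots,D^p\nu)$, with no linear term, given by a bilinear map that is uniformly bounded from the supremum norm to the operator norm. With \eqref{eq:nu} we conclude that
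\begin{equation}\label{eq:AA}
 \|F\|\le C\lambda^{-\beta},\qquad\|\dot A\|\le C,\qquad\|AA^*-I\|+\|\dot AA^*+A\dot A^*\|\le C\lambda^{-2\beta}.
\end{equation}

From now on, plain symbols refer to $x=G^\sigma$ and symbols with a tilde to $x=\tilde G^\sigma$. Let $U=(AA^*)^{-1/2}A$, so that $UU^*=I$, and let $P=I-U^*U$ be the projection onto its kernel. By \eqref{eq:AA}, $\|\tilde U-U\|+\|\tilde P-P\|\le C\rho$. Following the usual construction for a pair of projections~\cite{Kato}, put
\begin{equation}
 Q=\tilde U^*U+\tilde PP\big(I-(\tilde P-P)^2\big)^{-1/2}.
\end{equation}
The operator $(\tilde P-P)^2$ commutes with both projections, and $P\tilde PP=P(I-(\tilde P-P)^2)$, as well as the same identity with $P$ and $\tilde P$ exchanged. Hence the second term of $Q$ maps $\ker U$ isometrically onto $\ker\tilde U$. The first term does the same for the orthogonal complements. So $Q$ is orthogonal, and $\tilde UQ=U$. It follows that $\tilde AQ-A=((\tilde A\tilde A^*)^{1/2}-(AA^*)^{1/2})U$. The square root is Lipschitz near the identity, so \eqref{eq:AA} gives
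\begin{equation}\label{eq:Q}
 \|Q-I\|\le C\rho,\qquad\|\tilde AQ-A\|\le C\rho\lambda^{-2\beta}.
\end{equation}

\subsection{The Output Mismatch}
Let $\eta=\rho^{-1}(u_\sigma(\tilde G^\sigma)-u_\sigma(G^\sigma))$, and write $\psi=\nabla u_\sigma(x)$. Since $Q$ is orthogonal, $\tilde G_t^\sigma$ and $G_t^\sigma$ have the same quadratic variation in $\sigma$. In It\^o's formula the second-order terms therefore cancel against $\partial_\sigma u_\sigma$, and
\begin{equation}\label{eq:eta}
 d\eta=a\mathcal R\,dW+a\tilde\psi^TK^p\theta\,d\sigma,\qquad \mathcal R=\rho^{-1}\big(\tilde\psi^TK^pQ-\psi^TK^p\big).
\end{equation}
We claim that, as an operator into $L^2(0,T)$,
\begin{equation}\label{eq:HS}
 \|(1-D)^2\mathcal R\|_{\HS}^2\le C\lambda^{1-4\beta}.
\end{equation}

Noise on $(-\infty,0)$ does not contribute. For noise on $(0,T)$, put $e=\psi-\nu$. By \eqref{eq:heat} and \eqref{eq:moll},
\begin{equation}\label{eq:e}
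 \max_{0\le j\le2}\big(\|D^je\|_\infty+\|D^j\dot e\|_\infty\big)\le C\lambda^{-2\beta}.
\end{equation}
By \eqref{eq:intertwine}, on this part of the noise
\[
 \rho\mathcal R=K^p(\tilde AQ-A)+(\tilde e-e)^TK^p+\tilde e^TK^p(Q-I).
\]
For $j\le2$ we have $\|D^jK^p\|_\HS\le C\lambda^{1/2}$. Together with \eqref{eq:Q} and \eqref{eq:e}, this gives a contribution of at most $C\lambda^{1-4\beta}$.

For noise on $(T,\infty)$ we have $\mathcal R=w^TK^p$ with $w=\rho^{-1}(\tilde\psi-\psi)$. Here $w(T)=0$ and $[w]_2\le C\lambda^{-\beta}$. Thus $|D^jw(t)|\le C\lambda^{-\beta}(1+\lambda(T-t))$ for $0\le j\le2$. By \eqref{eq:kernel}, the contribution is at most
\[
 C\int_0^T\lambda^{-2\beta}\big(1+\lambda(T-t)\big)^2\lambda e^{-\lambda(T-t)}dt\le C\lambda^{-2\beta}\le C\lambda^{1-4\beta}.
\]
This proves \eqref{eq:HS}.

\subsection{The Feedback}
Put $y=a^{-1}(1-D)^2\eta$. Since $\eta$ and its derivative vanish at $T$, we have $\eta=aK^2y$. Let $b=32p$, and let $K_b=(1-D/b)^{-1}$ be the operator $K$ with $b\lambda$ in place of $\lambda$. On $L^2(0,T)$, $K$ and $K_b$ are commuting contractions. The operator
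\[
 \mathcal M=\big((1-D)K_b\big)^{p-1}=\big(b-(b-1)K_b\big)^{p-1}
\]
is bounded uniformly in $\lambda$, and $K^p\mathcal M=KK_b^{p-1}$. We define
\begin{equation}\label{eq:theta}
 \theta=-2\tilde\nu\,\mathcal MK^2y,\qquad\text{so that}\qquad\|\theta\|\le C\|y\|.
\end{equation}

This completes the specification of \eqref{eq:sde}. Regard $(G^\sigma,\xi^\sigma)$ as a process in the Sobolev space of order $p-1$ on $[0,1]$, which embeds in $C^q$, with $\xi^\sigma$ vanishing on $[T,1]$. The operator $K^p$ is Hilbert--Schmidt into that space. On bounded intervals of $\sigma$, both $Q$ and $\theta$ are bounded Lipschitz functions of the state in a neighborhood of the region \eqref{eq:s1}--\eqref{eq:s2}. After a cutoff, the existence theorem for Hilbert-space equations with Lipschitz coefficients~\cite{DZ} gives a solution up to $\sigma_*$.

We next compute the equation for $y$. Since $\partial_\sigma D=-D$, differentiating the factor $a^{-1}(1-D)^2$ produces the drift $(\alpha-\frac32+2K)y$. Furthermore,
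\[
 \tilde\psi^TK^p\tilde\nu=K^p(I+\tilde F\tilde\nu)+\tilde e^TK^p\tilde\nu.
\]
By \eqref{eq:AA} and \eqref{eq:e}, the feedback therefore produces the drift $-2KK_b^{p-1}y$, up to an operator of norm $O(\lambda^{-\beta})$ applied to $y$. Hence
\begin{equation}
 dy=\big(\alpha-\tfrac32+\mathcal K\big)y\,d\sigma+(1-D)^2\mathcal R\,dW,\qquad \mathcal K=2K(I-K_b^{p-1})+O(\lambda^{-\beta}).
\end{equation}
From $K(I-K_b)=b^{-1}(I-K)K_b$ we get $\|\mathcal K\|\le4p/b+C\lambda^{-\beta}\le1/4$ for large $\sigma_0$. As $\alpha<1$, the drift of $\|y\|^2$ is at most $-\frac12\|y\|^2+C\lambda^{1-4\beta}$, by \eqref{eq:HS}.

At the initial scale, \eqref{eq:zeta} and $V_0\cdot\nabla u_{\sigma_0}=0$ give $\|y\|\le C\lambda_0^{\alpha+1/2}(\lambda_0^{-2}+\rho)\le C\lambda_0^{-1/2}$. Because $\beta>1/4$, the function $\lambda^{1-4\beta}$ is integrable in $\sigma$. We obtain
\begin{equation}\label{eq:energy}
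 \E\Big[1_{\mathcal A}\int_{\sigma_0}^{\sigma_*}\|y\|^2d\sigma\Big]\le C\lambda_0^{1-4\beta}.
\end{equation}

\subsection{Completion of the Proof}
By \eqref{eq:theta} and \eqref{eq:energy}, the construction stops because of \eqref{eq:s3} with probability $O(\lambda_0^{1-4\beta})$. By Lemma~\ref{lem:max}, it stops because of \eqref{eq:s1} with vanishing probability. The same holds for \eqref{eq:s2}: apply the lemma to $\xi^\sigma-\zeta$ with $\Xi=\rho^{-1}(Q-I)$, which is bounded by \eqref{eq:Q}. Hence $\Pr(\mathcal A,\ \sigma_*<\infty)\to0$ as $\sigma_0\to\infty$, uniformly in $\rho\le\lambda_0^{-2}$.

Let $\tilde G$ be the uniform limit of $\tilde G^\sigma$. On $\mathcal A\cap\{\sigma_*=\infty\}$, \eqref{eq:energy} shows that almost surely $\eta\to0$ in $L^2(0,T)$ along a sequence of scales. Therefore $u(\tilde G_t)=u(G_t)$ on $[0,T]$, where both paths lie in $O_4$. On $[T,1]$ the paths coincide. So $g(\tilde G_t)=g(G_t)$ on all of $[0,1]$. Moreover, by \eqref{eq:s2},
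\[
 \rho^{-1}|\tilde G_0-G_0-\rho V(G_0)|\le\epsilon+|\zeta(0)-V(G_0)|,
\]
and on $\mathcal A$ the last term tends to zero in probability as $\sigma_0\to\infty$. On $\mathcal A^c\cap\{G_0\notin\supp V\}$, \eqref{eq:blind} is trivial. In view of \eqref{eq:A}, we can fix $\sigma_0$ so that \eqref{eq:blind} holds with $3\epsilon$ in place of $\epsilon$, with probability at least $1-3\epsilon$, for all $\rho\le\lambda_0^{-2}$.

It remains to compare the laws as $\rho\to0$. By L\'evy's characterization, $\int Q\,dW$ is a cylindrical Brownian motion. The added drift has energy at most $\rho^2$ by \eqref{eq:s3}. Girsanov's theorem and Pinsker's inequality show that the law of $\tilde G$ is within $\rho$, in total variation, of the law of $G^{\sigma_0}+\rho\zeta$ plus an independent copy of $G-G^{\sigma_0}$.

Finally, $\zeta$ takes countably many values. They are smooth, so they lie in the Cameron--Martin space of $G^{\sigma_0}$, whose spectral density is bounded below by a multiple of $(1+\omega^2)^{-p}$. Split the law of $G^{\sigma_0}$ according to the value of $\zeta$. Each piece is absolutely continuous with respect to this Gaussian law, and such a measure varies continuously in total variation under Cameron--Martin shifts~\cite{Bogachev}. Summing over the pieces, the law of $G^{\sigma_0}+\rho\zeta$ tends to that of $G^{\sigma_0}$. Hence the law of $\tilde G$ tends to that of $G$, which proves Proposition~\ref{prop:couple}.\hfill$\blacksquare$

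\end{document}
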